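\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Asymptotic normality of the drift estimator at almost every parameter for arbitrary scalar and reflected diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximum likelihood estimator of a parameter that enters linearly in the drift of a continuously observed scalar diffusion with two, one or no reflecting barriers. We prove that the studentized estimator converges to the standard normal law, along a set of horizons of density one, for Lebesgue almost every parameter at which the process does not explode and the information diverges. No smoothness, recurrence, regular variation or convergence of the normalized information is assumed. An explicit condition on the scale function gives the conclusion at an individual parameter. Neither exceptional set can be removed, even for a bounded Lipschitz drift. The exceptional parameters can have Hausdorff dimension one, and exceptional horizons can occur for every positive parameter.
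\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $W$ be a standard Brownian motion on a filtered probability space, and let $X$ be the weak solution of the stochastic differential equation (SDE)
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\dd X_t=\{b(X_t)+\theta f(X_t)\}\dd t+\sigma(X_t)\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x_0,
\end{aligned}
\right.
\end{equation}
with barriers $-\infty\le l<u\le\infty$. The functions $b$, $f$, $\sigma$ are known and $\theta\in\R$ is unknown. The regulators $L$ and $R$ are continuous, nondecreasing and start from zero. They keep $X$ between the barriers and grow only when $X=l$ and $X=u$, respectively. The regulator of an infinite barrier vanishes, so Eq. (\ref{model}) includes ordinary diffusions on the line.

Such equations describe queues and storage systems \cite{Harrison1985,Ward2003}. With a single barrier, the stability of the system usually depends on the unknown parameter. One therefore wants to know whether the usual confidence interval for $\theta$ is valid when nothing is known about the long-time behavior of $X$.

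The maximum likelihood estimator (MLE) for reflected Ornstein--Uhlenbeck processes is studied in \cite{Bo2011}, and a sequential version in \cite{Lee2012}. Han and Zhang \cite{Han2022} obtain asymptotic normality for a Lipschitz function $f$ and two barriers. They remark that their argument extends to one barrier by means of an invariant density. That requires positive recurrence, which fails in both of their one-barrier simulations: one is null recurrent and the other is transient. Their remark is the starting point of this paper.

Without ergodicity, Mishura \cite{Mishura2014} shows that the MLE is always strongly consistent when $b=0$. Limit laws are known for particular classes. Null recurrent models with regularly varying invariant density are treated in \cite{Hopfner2003,Hopfner2017}, transient models with power drift in \cite{Dietz2003}, and threshold diffusions in \cite{Lejay2020}. For general recurrent diffusions, \cite{Loukianova2008} obtains rates of estimation without limit laws. Normality can fail, as it does for the Ornstein--Uhlenbeck process at $\theta=0$ \cite{Feigin1979}. Two general principles suggest that failure is rare. Once a deterministic norming and a limit for the likelihood are given, mixed normality is the rule at almost every parameter \cite{Jeganathan1982,Davies1985,LeCam1990}. Normal approximations also survive sequential sampling when they are averaged over a prior \cite{Woodroofe1986}. However, for arbitrary $f$ no norming or limit is available, and an average does not determine the law at a fixed parameter.

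We prove that, for every $f$, the studentized MLE is asymptotically standard normal at almost every $\theta$ along almost all horizons. The proof has two parts. First, a condition on the scale function makes the studentized error independent of both the information and the clock. Second, this condition holds almost everywhere. The reason is that a region of space which is critical for $\theta$ supplies information of order $1/|\theta'-\theta|$ at other parameters $\theta'$. Since the harmonic series diverges, critical parameters cannot be packed closely. We also show that both ``almost'' qualifications are needed.

Section \ref{sec2} gives the assumptions and the condition on the scale function. Section \ref{sec3} states the results, and Section \ref{sec4} proves them. Examples are collected in Section \ref{sec5}, and Section \ref{sec6} mentions what remains open.

\section{Preliminaries}\label{sec2}

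We write ``$\Rightarrow$'' for convergence in distribution and $\mathcal N$ for a standard normal variable independent of $X$. For random vectors $\eta,\eta'$, let $d_{BL}(\eta,\eta')$ be the supremum of $|\E F(\eta)-\E F(\eta')|$ over $1$-Lipschitz functions $F$ with $|F|\le1$. A set $\mathcal T\subset[0,\infty)$ has density one if $|\mathcal T\cap[0,T]|/T\to1$. The score and the observed information are
\begin{equation*}
M_T=\int_0^T\frac{f}{\sigma}(X_t)\dd W_t,\qquad I_T=\int_0^T\frac{f^2}{\sigma^2}(X_t)\dd t .
\end{equation*}
We use the following conditions.
\begin{enumerate}[i.]
\item\label{asp1} The functions $b$, $f$, $\sigma$ and $1/\sigma$ are measurable and locally bounded, and $\sigma>0$.
\item\label{asp2} The parameter space $\Theta$ consists of those $\theta$ for which $X$ does not explode and $I_\infty=\infty$ almost surely.
\end{enumerate}
Under condition \ref{asp1}, changes of scale and time reduce Eq. (\ref{model}) to a possibly reflected Brownian motion. This gives existence and uniqueness in law up to explosion; see \cite[Section 5.5]{Karatzas1991}. If $b=0$ and $f$ does not vanish almost everywhere, then $I_\infty=\infty$ for every non-explosive solution \cite{Mishura2014}. In particular, $\Theta=\R$ under the assumptions of \cite{Han2022}.

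Barriers can be removed by unfolding. Let $\phi$ be the piecewise linear map with slopes $\pm1$ that folds $\R$ onto the state space and is the identity there. Let $\tilde X$ solve the equation on $\R$ with coefficients $\phi'\cdot(b\circ\phi)$, $\phi'\cdot(f\circ\phi)$, $\sigma\circ\phi$ and noise $\tilde W$. By Tanaka's formula, $\phi(\tilde X)$ solves Eq. (\ref{model}) with $\dd W=\phi'(\tilde X)\dd\tilde W$. The two equations have the same $M$ and $I$. In the definitions and general proofs below, the coefficients are the unfolded ones and the state space is $\R$.

Define
\begin{gather*}
V(x)=\int_{x_0}^x\frac{f}{\sigma^2}(y)\dd y,\qquad
s_\theta(x)=\int_{x_0}^x\exp\Big(-2\int_{x_0}^y\frac{b}{\sigma^2}(z)\dd z-2\theta V(y)\Big)\dd y,\\
J_\theta(x)=2\int_{x_0}^x\frac{s_\theta(x)-s_\theta(z)}{s_\theta'(z)}|V'(z)|^2\dd z .
\end{gather*}
Here $s_\theta$ is the scale function, and $J_\theta(x)$ is the mean information collected before reaching $x$ by the process reflected at $x_0$. Let $\omega_\theta(n)$ be the supremum of $|V(z)-V(y)|$ over all triples with $x_0\le y\le z\le x$ or $x\le z\le y\le x_0$ such that
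\begin{equation*}
|s_\theta(z)-s_\theta(y)|\le|s_\theta(x)-s_\theta(z)|,\qquad J_\theta(x)\le n .
\end{equation*}

\begin{lem}\label{lemH}
Under condition \ref{asp1}, for $x_0\le y<z<x$ and every $\theta$,
\begin{equation*}
|V(z)-V(y)|^2\le\frac{J_\theta(x)-J_\theta(y)}{2}\,\log\frac{s_\theta(x)-s_\theta(y)}{s_\theta(x)-s_\theta(z)} .
\end{equation*}
\end{lem}

Thus $\omega_\theta(n)\le\sqrt n$ always. We call $\theta$ \emph{regular} if
\begin{equation}\label{reg}
\omega_\theta(n)=o(\sqrt n),\qquad n\to\infty .
\end{equation}

\section{Main Results}\label{sec3}

\subsection{Maximum likelihood estimator}

The log-likelihood ratio of $\theta'$ to $\theta$ is $(\theta'-\theta)M_T-\frac12(\theta'-\theta)^2I_T$. Hence the MLE and its studentized error are
\begin{gather*}
\hat\theta_T=\frac1{I_T}\int_0^T\frac{f}{\sigma^2}(X_t)\big(\dd X_t-b(X_t)\dd t-\dd L_t+\dd R_t\big),\\
Z_T=\sqrt{I_T}\,(\hat\theta_T-\theta)=M_T/\sqrt{I_T}.
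\end{gather*}
For constant $\sigma$, this is also the least squares estimator of \cite{Han2022}. All statistics may be given arbitrary values on $\{I_T=0\}$. Our main result is the following.

\begin{thm}\label{thmMain}
Under conditions \ref{asp1}--\ref{asp2}, for Lebesgue almost every $\theta\in\Theta$ there is a set $\mathcal T_\theta$ of density one such that, under $\PP_\theta$,
\begin{equation*}
\sqrt{I_T}\,(\hat\theta_T-\theta)\Rightarrow\mathcal N,\qquad T\to\infty,\quad T\in\mathcal T_\theta .
\end{equation*}
\end{thm}

Along these horizons the likelihood ratio statistic $Z_T^2$ converges to $\chi_1^2$, and the Wald interval has asymptotically exact coverage. Theorem \ref{thmMain} is the combination of the next two results.

\begin{thm}\label{thmReg}
Under conditions \ref{asp1}--\ref{asp2}, let $\theta\in\Theta$ be regular, and put $\Delta(t)=d_{BL}\big((Z_t,\log I_t),(\mathcal N,\log I_t)\big)$. Then
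\begin{equation}\label{cesaro}
\frac1T\int_0^T\Delta(t)\dd t\longrightarrow0,\qquad T\to\infty .
\end{equation}
Equivalently, $\Delta(T)\to0$ along a set $\mathcal T_\theta$ of density one.
\end{thm}

\begin{thm}\label{thmNull}
Under condition \ref{asp1}, Lebesgue almost every $\theta\in\R$ is regular.
\end{thm}

The set $\mathcal T_\theta$ depends on $\theta$. It is not needed if the horizon is randomized, however slightly, or if the information has no sudden bursts.

\begin{cor}\label{cor}
Under conditions \ref{asp1}--\ref{asp2}, let $\theta\in\Theta$ be regular.
\begin{enumerate}[a.]
\item If $U>0$ has a density and is independent of $X$, then $Z_{TU}\Rightarrow\mathcal N$ as $T\to\infty$.
\item If $I_{T'}/I_T\to1$ in probability whenever $T\to\infty$ and $T'/T\to1$, then $Z_T\Rightarrow\mathcal N$ as $T\to\infty$.
\end{enumerate}
\end{cor}

\begin{rmk}
Suppose that $I_{T_n}/c_n\Rightarrow\zeta\in(0,\infty)$ for some constants $c_n$ and some $T_n\to\infty$ in $\mathcal T_\theta$. Theorem \ref{thmReg} gives $(M_{T_n}/\sqrt{c_n},I_{T_n}/c_n)\Rightarrow(\sqrt\zeta\,\mathcal N,\zeta)$, with $\mathcal N$ independent of $\zeta$. This is local asymptotic mixed normality in the sense of \cite{Jeganathan1982}.
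\end{rmk}

\subsection{The exceptional sets}

If $Z_T\Rightarrow\mathcal N$, then $\PP_\theta(\hat\theta_T>\theta)\to1/2$. The next theorem therefore shows that both exceptional sets in Theorem \ref{thmMain} are necessary. It also shows that the null set of parameters cannot be replaced by a set of dimension less than one, or by a meagre set.

\begin{thm}\label{thmSharp}
Let $b=0$, $\sigma=1$, $l=x_0=0$ and $u=\infty$.
\begin{enumerate}[a.]
\item There are a decreasing Lipschitz function $f$ with $(1+4x)^{-1}\le f(x)\le(1+2x)^{-1}$, and a dense $G_\delta$ subset $E$ of $(1,2)$ of Hausdorff dimension one, with the following property. For every $\theta\in E$ there are $T_j\to\infty$ such that
\begin{equation*}
\PP_\theta(\hat\theta_T>\theta)\longrightarrow1-e^{-1}\quad\text{uniformly in }T\in[T_j,2T_j].
\end{equation*}
\item There is a Lipschitz function $f$ with $0<f\le1$ such that, for every $\theta>0$, we have $\PP_\theta(\hat\theta_{T_j}>\theta)\to1/4$ along some sequence $T_j\to\infty$.
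\end{enumerate}
\end{thm}

\subsection{Extension to several parameters}

Let $\theta$ and $f(x)$ belong to $\R^d$, and read $\theta f$ and $\theta V$ as scalar products. Then $M_T$ is a vector and $I_T=\int_0^T(ff^\top/\sigma^2)(X_t)\dd t$. Put $K_T=\tr I_T$, and require $K_\infty=\infty$ in condition \ref{asp2}. Regularity is defined as before, with the Euclidean norm, and $\mathcal N$ is now standard normal in $\R^d$.

\begin{thm}\label{thmVec}
Under conditions \ref{asp1}--\ref{asp2}, almost every $\theta\in\R^d$ is regular. For every regular $\theta\in\Theta$, Eq. (\ref{cesaro}) holds with
\begin{equation*}
\Delta(t)=d_{BL}\bigg(\Big(\frac{M_t}{\sqrt{K_t}},\frac{I_t}{K_t},\log K_t\Big),\Big(\frac{I_t^{1/2}\mathcal N}{\sqrt{K_t}},\frac{I_t}{K_t},\log K_t\Big)\bigg).
\end{equation*}
If, in addition, the condition number of $I_T$ is bounded in probability as $T\to\infty$, then $I_T^{1/2}(\hat\theta_T-\theta)\Rightarrow\mathcal N$ along a set of density one.
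\end{thm}

\section{Proofs of the Main Results}\label{sec4}

\noindent\textbf{Proof of Lemma \ref{lemH}}. Write $s=s_\theta$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|V(z)-V(y)|^2\le\int_y^z\frac{s(x)-s(w)}{s'(w)}|V'(w)|^2\dd w\int_y^z\frac{s'(w)}{s(x)-s(w)}\dd w .
\end{equation*}
The first factor is at most $\frac12(J_\theta(x)-J_\theta(y))$, and the second is the logarithm.
\hfill$\square$

\medskip
Theorem \ref{thmReg} needs two lemmas. We give them for a vector parameter, so that they also serve for Theorem \ref{thmVec}. Fix a regular $\theta\in\Theta$, and let $C$ denote absolute constants.

The process $Y=s_\theta(X)$ is a local martingale with $Y_0=0$. Put $v=V\circ s_\theta^{-1}$ and $m=(\sigma s_\theta')^{-2}\circ s_\theta^{-1}$. Then
\begin{equation*}
\dd M=v'(Y)\dd Y,\qquad \dd I=(v'v'^\top)(Y)\dd\langle Y\rangle,\qquad \dd t=m(Y)\dd\langle Y\rangle .
\end{equation*}
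The functions
\begin{equation*}
J(y)=J_\theta(s_\theta^{-1}(y))=2\int_0^y(y-z)|v'(z)|^2\dd z,\qquad H(y)=2\int_0^y(y-z)m(z)\dd z
\end{equation*}
are convex, nonnegative and zero at the origin. Both $J(Y_t)-K_t$ and $H(Y_t)-t$ are local martingales. By Feller's test \cite[Section 5.5]{Karatzas1991}, non-explosion means that $H\to\infty$ at both ends of $s_\theta(\R)$.

Let $D=(-r^-,r^+)$ contain $0$ and have compact closure in $s_\theta(\R)$. Let $\tau$ be the exit time of $Y$ from $D$, and let $h(y)=\E_y\tau$, where the subscript is the starting point of $Y$. Put $q(z)=r^+-z$ for $z\ge0$ and $q(z)=r^-+z$ for $z<0$. The Green function $G(y,z)=2(r^+-y\vee z)(r^-+y\wedge z)/|D|$ satisfies
\begin{equation}\label{green}
G(y,z)\le2q(z),\qquad|\partial_yG(0,z)|=2q(z)/|D| .
\end{equation}
For $n>0$, $\xi\in\R^d$ and a real symmetric matrix $\Xi$, put $\Lambda=1+|\xi|^2+\|\Xi\|$ and
\begin{equation*}
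\Gamma_t=\exp\Big(\frac{\ii\,\xi^\top M_t}{\sqrt n}+\frac{\ii\tr(\Xi I_t)}{n}\Big),\qquad
\Gamma_t^0=\exp\Big(-\frac{\xi^\top I_t\xi}{2n}+\frac{\ii\tr(\Xi I_t)}{n}\Big).
\end{equation*}
Thus $\Gamma^0_t$ is obtained from $\Gamma_t$ by replacing $M_t$ with $I_t^{1/2}\mathcal N$ and averaging over $\mathcal N$. The first lemma compares the two. Its proof uses a perturbed test function, in the spirit of \cite{Papanicolaou1977}.

\begin{lem}\label{lemDec}
Suppose that $J\le n$ on $D$. Put $g=v/\sqrt n$, $\nu=m+h|g'|^2$ and
\begin{equation*}
\delta=\int_D\Big|\int_0^w|g(w)-g(z)|\nu(z)\dd z\Big|\dd w+\frac1{|D|}\int_D|g(w)|\dd w\int_Dq(z)\nu(z)\dd z .
\end{equation*}
Then, for every $y\in\bar D$,
\begin{equation*}
\int_0^\infty\big|\E_y[\Gamma_t-\Gamma_t^0;\,t<\tau]\big|\dd t\le C\Lambda^3\big(\delta+\sqrt{\delta h(y)}\big).
\end{equation*}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemDec}}. Let $\mathcal E(t)=\E_y[\Gamma_t-\Gamma_t^0;t<\tau]$, extended by zero to $t<0$. Put $\kappa=\frac12(\xi^\top g')^2-\ii g'^\top\Xi g'$, so that $|\kappa|\le\Lambda|g'|^2$. We have $|\Gamma|\le1$, $|\Gamma^0|\le1$ and
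\begin{equation*}
\dd\Gamma=\Gamma\big(\ii\xi^\top g'(Y)\dd Y-\kappa(Y)\dd\langle Y\rangle\big),\qquad \dd\Gamma^0=-\Gamma^0\kappa(Y)\dd\langle Y\rangle .
\end{equation*}
Since $\E_yK_\tau\le\E_yJ(Y_\tau)\le n$,
\begin{equation}\label{kappa}
\E_y\int_0^\tau|\kappa(Y)|\dd\langle Y\rangle\le\Lambda .
\end{equation}
Write $\E_y[\Gamma_t;t<\tau]=\E_y\Gamma_{t\wedge\tau}-\E_y[\Gamma_\tau;\tau\le t]$, and similarly for $\Gamma^0$. By Eq. (\ref{kappa}), the total variation of $\mathcal E$ is at most $2(\Lambda+1)\le4\Lambda$.

Let $\psi$ be a smooth bounded complex function with bounded derivatives, and set
\begin{equation*}
U(t,z)=\E_z\int_0^\tau\psi(t+r)\Gamma_r^0\dd r .
\end{equation*}
Then $|U|\le\|\psi\|_\infty h$. Integration by parts in $r$ and Eq. (\ref{kappa}) give $|\partial_tU|\le(2+\Lambda)\|\psi\|_\infty$. For the semigroup $P_r\varphi(z)=\E_z[\Gamma_r^0\varphi(Y_r);r<\tau]$, Fubini's theorem gives
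\begin{equation*}
U(t,\cdot)=\int_0^\infty P_r\big(\psi(t)+\partial_tU(t,\cdot)\big)\dd r .
\end{equation*}
By the Feynman--Kac formula, $U(t,\cdot)=\int_DG(\cdot,z)\alpha(t,z)\dd z$, where
\begin{equation*}
\alpha=(\psi+\partial_tU)m-\kappa U,\qquad|\alpha|\le4\Lambda\|\psi\|_\infty\nu .
\end{equation*}
Thus $\frac12U''=-\alpha$ and $U=0$ on $\partial D$, with primes denoting space derivatives. Define
\begin{equation*}
\tilde U(t,y)=U(t,0)+\int_0^ye^{-2\ii\xi^\top g(w)}\Big(U'(t,0)-2\int_0^we^{2\ii\xi^\top g(z)}\alpha(t,z)\dd z\Big)\dd w .
\end{equation*}
Then $\frac12\tilde U''+\ii\xi^\top g'\tilde U'=-\alpha$. The same formula without the exponentials represents $U$. Hence Eq. (\ref{green}) and the inequality $|e^{\ii x}-1|\le|x|$ show that $\Psi=\tilde U-U$ satisfies
\begin{equation*}
|\Psi|\le16\Lambda^2\delta\|\psi\|_\infty,\qquad|\partial_t\Psi|\le16\Lambda^2\delta\|\psi'\|_\infty .
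\end{equation*}
The second bound follows from the first, because differentiation in $t$ replaces $\psi$ by $\psi'$.

The function $\tilde U$ is smooth in $t$ and has a bounded weak second derivative in space, so It\^o's formula applies \cite[Section 2.10]{Krylov1980}. The finite variation part of $\Gamma_t\tilde U(t,Y_t)$ has differential
\begin{equation*}
\Gamma_t\big(-\psi(t)\dd t+\partial_t\Psi(t,Y_t)\dd t-\kappa(Y_t)\Psi(t,Y_t)\dd\langle Y\rangle_t\big).
\end{equation*}
Take expectations at $\tau$. Since $\tilde U(\tau,Y_\tau)=\Psi(\tau,Y_\tau)$ and $\tilde U(0,y)=\E_y\int_0^\tau\psi\Gamma^0\dd t+\Psi(0,y)$, we obtain
\begin{equation*}
\Big|\int\psi\,\mathcal E\,\dd t\Big|\le(2+\Lambda)\|\Psi\|_\infty+h(y)\|\partial_t\Psi\|_\infty\le C\Lambda^3\delta\big(\|\psi\|_\infty+h(y)\|\psi'\|_\infty\big).
\end{equation*}

Finally, let $\psi$ be the convolution of $\bar{\mathcal E}/|\mathcal E|$ (with $0/0=0$) and a smooth even probability density rescaled to $[-\epsilon,\epsilon]$. Then $\|\psi\|_\infty\le1$ and $\|\psi'\|_\infty\le C/\epsilon$. The same convolution changes $\mathcal E$ by at most $4\Lambda\epsilon$ in $L^1$. Therefore
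\begin{equation*}
\int|\mathcal E|\dd t\le4\Lambda\epsilon+C\Lambda^3\delta\big(1+h(y)/\epsilon\big).
\end{equation*}
Optimizing over $\epsilon$ proves the lemma.
\hfill$\square$

\medskip
The information at time $T$ need not have a deterministic order of magnitude. We therefore apply Lemma \ref{lemDec} at every dyadic level, and we must sum the errors.

Fix $A\ge2$ and $T>0$. Write $\{H<AT\}=(-\hat\rho^-,\hat\rho^+)$, and put $\rho^\pm=\min(\hat\rho^\pm,A\hat\rho^\mp)$. Let $\tau^*$ be the exit time from $(-\rho^-,\rho^+)$. By optional stopping, $H(Y)$ reaches $AT$ by time $T$ with probability at most $1/A$. An end with $\rho^\pm<\hat\rho^\pm$ is $A$ times as far from $0$ as the other end, so it is reached first with probability at most $1/A$. Hence
\begin{equation}\label{star}
\PP(\tau^*\le T)\le2/A .
\end{equation}
For $k\in\mathbb Z$, let $r_k^\pm$ be the largest $r\le\rho^\pm$ with $J(\pm r)\le2^k$. Let $\tau_k$, $h_k$, $q_k$, $\delta_k$ be the quantities above for $D_k=(-r_k^-,r_k^+)$ and $n=2^k$. Note that $\tau_k=\tau^*$ for large $k$. Put
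\begin{equation*}
\beta=\max_\pm\frac{H(\pm\rho^\pm)}{\rho^\pm},\qquad\bar H(y)=H(y)+\beta|y|,\qquad a_k=2^{-k}\int_{D_k}J(y)|\bar H'(y)|\dd y .
\end{equation*}

\begin{lem}\label{lemSum}
Let $\gamma=\sup_{k\ge k_0}2^{-k/2}\omega_\theta(2^k)$. Then
\begin{enumerate}[a.]
\item $\sum_ka_k\le8A^2T$;
\item $h_k\le2^pa_k$ on $\partial D_{k-p}$ for every integer $p\ge1$;
\item $\int_{D_k}q_kh_k|v'|^2\dd z\le2^ka_k$;
\item $\sum_{k\ge k_0}\delta_k\le C\gamma A^2T$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemSum}}. a. We have $\sum_k2^{-k}J\,1_{\{J\le2^k\}}\le2$. Also $\bar H(\pm\rho^\pm)\le2A^2T$, because $1/A\le\rho^+/\rho^-\le A$. These two facts give the claim.

For the other parts we treat the positive half-line and drop the superscript $+$. The negative half-line is symmetric. For $0\le y\le r_k$, we have $h_k(y)=\E_yH(Y_{\tau_k})-H(y)$, and exit on the left has probability at most $(r_k-y)/r_k^-$. By convexity, $H(-r_k^-)\le\beta r_k^-$. Hence
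\begin{equation}\label{hbound}
h_k(y)\le\bar H(r_k)-\bar H(y).
\end{equation}

\noindent b. If $r_{k-p}=\rho$, then $h_k(r_{k-p})=0$. Otherwise $J\ge2^{k-p}$ on $[r_{k-p},r_k]$, and Eq. (\ref{hbound}) gives the claim.

\noindent c. Since $J''=2|v'|^2$, Eq. (\ref{hbound}) and Fubini's theorem give
\begin{equation*}
2\int_0^{r_k}q_kh_k|v'|^2\dd z\le\int_0^{r_k}\bar H'(w)\{J(w)+(r_k-w)J'(w)\}\dd w\le2\int_0^{r_k}J\bar H'\dd w .
\end{equation*}
The last step uses $(r_k-w)\bar H'(w)\le\bar H(r_k)-\bar H(w)$ and integration by parts.

\noindent d. Let $k\ge k_0$ and $0\le z\le w<r_k$. Move from $z$ to $w$ in steps that halve the distance to $r_k$, the last one possibly shorter. Each step is admissible in the definition of $\omega_\theta(2^k)$, so
\begin{equation}\label{chain}
|v(w)-v(z)|\le\gamma2^{k/2}\Big(1+\log_2\frac{r_k-z}{r_k-w}\Big).
\end{equation}
Integration gives
\begin{equation}\label{chain2}
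\int_z^{r_k}|v(w)-v(z)|\dd w\le3\gamma2^{k/2}(r_k-z).
\end{equation}
By Eq. (\ref{chain2}) and part c, the term $h|g'|^2$ in $\nu$ contributes at most $6\gamma a_k$ to $\delta_k$. Part a bounds the sum of these contributions.

Now consider the term $m$. We have $\int_{D_k}q_km\,\dd z\le\beta|D_k|/2$. Let $\bar m$ be the measure $m(z)\dd z$ on $[0,\rho]$ plus a mass $\beta/2$ at $0$. The contribution of $w>0$ to $\delta_k$ is then at most
\begin{equation*}
2^{-k/2}\int\int_z^{r_k\vee z}|v(w)-v(z)|\dd w\,\bar m(\dd z).
\end{equation*}
Since $\int(\rho-z)\bar m(\dd z)=\bar H(\rho)/2\le A^2T$, it remains to prove that, for $0\le z<\rho$,
\begin{equation}\label{hardy}
\sum_{k\ge k_0}2^{-k/2}\int_z^{r_k\vee z}|v(w)-v(z)|\dd w\le C\gamma(\rho-z).
\end{equation}
Put $z_{k_0-1}=z$. For $k\ge k_0$, put $z_k=r_k\vee z$ and $\ell_k=z_k-z_{k-1}$, so that $\sum\ell_k=\rho-z$. Convexity of $J$ gives $r_{k+1}-r_k\le2(r_k-r_{k-1})$. Consequently, if $j<i$ and $\ell_j,\ell_i>0$, then $\ell_i\le2^{i-j-1}\ell_{j+1}$. Eq. (\ref{chain}) with $k=j+1$ now gives
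\begin{equation*}
|v(z_j)-v(z_{j-1})|\le\gamma2^{(j+1)/2}\Big(1+\log_2\Big(1+\frac{\ell_j}{\ell_{j+1}}\Big)\Big)\le\gamma2^{(j+1)/2}\Big(i-j+\frac{2\ell_j}{\ell_i}\Big).
\end{equation*}
Sum over $j<i$, and use Eq. (\ref{chain2}) on $[z_{i-1},z_i]$. This yields
\begin{equation*}
2^{-i/2}\int_{z_{i-1}}^{z_i}|v(w)-v(z)|\dd w\le C\gamma\sum_{k_0\le j\le i}2^{(j-i)/2}\ell_j .
\end{equation*}
Since $\sum_{k\ge i}2^{-k/2}\le C2^{-i/2}$, summation over $i$ proves Eq. (\ref{hardy}).
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmReg}}. We prove Eq. (\ref{cesaro}) for the distance $\Delta$ of Theorem \ref{thmVec}. For $k>k_0$, let $\mathcal B_{k,t}=\{\tau_{k-1}\le t<\tau_k\}$. For a bounded function $\Phi$ of a vector $\mu$ and a symmetric matrix $\Sigma$, put
\begin{equation*}
\mathcal D_{k,t}(\Phi)=\E\big[\Phi(2^{-k/2}M_t,2^{-k}I_t)-\Phi(2^{-k/2}I_t^{1/2}\mathcal N,2^{-k}I_t);\,\mathcal B_{k,t}\big].
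\end{equation*}
By Lemma \ref{lemSum}b,
\begin{equation}\label{dur}
\E[\tau_k-\tau_{k-1}\mid\mathcal F_{\tau_{k-1}}]\le2a_k .
\end{equation}

\emph{Step 1: exponential functions.} Let $\Phi_{\xi,\Xi}=\exp(\ii\xi^\top\mu+\ii\tr(\Xi\Sigma))$. Then $\mathcal D_{k,t}(\Phi_{\xi,\Xi})=\E[\Gamma_t-\Gamma_t^0;\mathcal B_{k,t}]$, with $n=2^k$. Fix $p\ge1$. Since $\E K_{\tau_{k-p}}\le2^{k-p}$,
\begin{equation*}
\E|\Gamma_{\tau_{k-p}}-1|+\E|\Gamma^0_{\tau_{k-p}}-1|\le C\Lambda2^{-p/2}.
\end{equation*}
Replace $M$ and $I$ by their increments after $\tau_{k-p}$. By Eq. (\ref{dur}), this changes $\int|\mathcal D_{k,t}(\Phi_{\xi,\Xi})|\dd t$ by at most $C\Lambda2^{-p/2}a_k$.

The event $\mathcal B_{k,t}$ is the difference of $\{\tau_{k-p}\le t<\tau_k\}$ and $\{\tau_{k-p}\le t<\tau_{k-1}\}$. Use the Markov property at $\tau_{k-p}$, and apply Lemma \ref{lemDec} to $D_k$ and to $D_{k-1}$, both with $n=2^k$. In the second case $\delta\le\delta_{k-1}$. Also $h_{k-1}\le h_k\le2^pa_k$ at $Y_{\tau_{k-p}}$. With $\bar\delta_k=\delta_k+\delta_{k-1}$, we get
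\begin{equation*}
\int_0^\infty|\mathcal D_{k,t}(\Phi_{\xi,\Xi})|\dd t\le C\Lambda^3\Big(2^{-p/2}a_k+\bar\delta_k+\sqrt{2^pa_k\bar\delta_k}\Big).
\end{equation*}
Lemma \ref{lemSum} and the Cauchy--Schwarz inequality give
\begin{equation}\label{expo}
\frac1T\sum_{k>k_0}\int_0^\infty|\mathcal D_{k,t}(\Phi_{\xi,\Xi})|\dd t\le C\Lambda^3A^2\big(2^{-p/2}+\gamma+\sqrt{2^p\gamma}\big).
\end{equation}

\emph{Step 2: tightness.} For $B\ge1$, let $\mathcal K=\{|\mu|\le B,\ \Sigma\ge0,\ 1/B\le\tr\Sigma\le B\}$. Let $\pi_k(t)$ be the probability that $\mathcal B_{k,t}$ occurs and $(2^{-k/2}I_t^{1/2}\mathcal N,2^{-k}I_t)\notin\mathcal K$. By Eqs. (\ref{green}), (\ref{dur}) and Lemma \ref{lemSum}c,
\begin{equation*}
\E\int_{\tau_{k-1}}^{\tau_k}K_t\dd t\le2a_k\E K_{\tau_{k-1}}+\sup_y\E_y\int_0^{\tau_k}h_k(Y_t)\dd K_t\le3\cdot2^ka_k .
\end{equation*}
On $\{\tau_{k-1}<\tau_k\}$ we have $J(Y_{\tau_{k-1}})=2^{k-1}$. Stop $J(Y)-K$ at $\tau_{k-1}$ or when $K$ exceeds $2^k/B$, whichever comes first. This gives
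\begin{equation*}
\PP(\tau_{k-1}<\tau_k,\ K_{\tau_{k-1}}\le2^k/B)\le2/B .
\end{equation*}
Given $X$, the mean of $|I_t^{1/2}\mathcal N|^2$ is $K_t$. Markov's inequality and Eq. (\ref{dur}) therefore yield
\begin{equation}\label{tight}
\int_0^\infty\pi_k(t)\dd t\le10a_k/B .
\end{equation}

\emph{Step 3: Lipschitz functions.} For a test function $F$ in the definition of $\Delta$, put
\begin{equation*}
\Phi_k(\mu,\Sigma)=F\big(\mu/\sqrt{\tr\Sigma},\ \Sigma/\tr\Sigma,\ k\log2+\log\tr\Sigma\big).
\end{equation*}
Choose a smooth $\chi$ with compact support in $\{\tr\Sigma>0\}$ such that $1_{\mathcal K}\le\chi\le1$. Since $|\Phi_k|\le1$,
\begin{equation*}
|\mathcal D_{k,t}(\Phi_k)|\le|\mathcal D_{k,t}(\chi\Phi_k)|+|\mathcal D_{k,t}(\chi)|+2\pi_k(t).
\end{equation*}
The functions $\chi\Phi_k$ and $\chi$ are bounded and Lipschitz uniformly in $k$ and $F$, and have a common compact support. Given $\eta>0$, convolution with one Gaussian kernel changes each of them by at most $\eta$. By Fourier inversion, the convolutions are integrals of the $\Phi_{\xi,\Xi}$ against densities dominated by one Gaussian function $S(\xi,\Xi)$. Hence
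\begin{equation*}
\sup_F|\mathcal D_{k,t}(\Phi_k)|\le4\eta\PP(\mathcal B_{k,t})+2\int S(\xi,\Xi)|\mathcal D_{k,t}(\Phi_{\xi,\Xi})|\dd\xi\,\dd\Xi+2\pi_k(t).
\end{equation*}
The events $\{t<\tau_{k_0}\}$, $\{\tau^*\le t\}$ and $\mathcal B_{k,t}$, $k>k_0$, form a partition. Eqs. (\ref{star}), (\ref{expo}) and (\ref{tight}) give
\begin{equation*}
\begin{aligned}
\frac1T\int_0^T\Delta(t)\dd t\le{}&\frac2T\int_0^T\PP(\tau_{k_0}>t)\dd t+\frac4A+4\eta+\frac{CA^2}{B}\\
&+C_{d,B,\eta}A^2\big(2^{-p/2}+\gamma+\sqrt{2^p\gamma}\big).
\end{aligned}
\end{equation*}
The time $\tau_{k_0}$ is at most $\bar\tau=\inf\{t:J(Y_t)\ge2^{k_0}\}$, which does not depend on $T$. Since $\E K_{\bar\tau}\le2^{k_0}$ and $K_\infty=\infty$, this time is finite. So the first term tends to $0$ as $T\to\infty$. By regularity, $\gamma\to0$ as $k_0\to\infty$. Let $T\to\infty$, $k_0\to\infty$, $p\to\infty$, $\eta\to0$, $B\to\infty$ and $A\to\infty$, in this order. This proves Eq. (\ref{cesaro}). For a bounded nonnegative function, Eq. (\ref{cesaro}) is equivalent to convergence to zero along a set of density one, by the Koopman--von Neumann lemma.
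\hfill$\square$

\medskip
We turn to Theorem \ref{thmNull}, so $d=1$. Fix $\epsilon\in(0,1)$ and a closed interval $Q$ of length one. For $\lambda\in\{2,4,8,\dots\}$, let $E_\lambda$ be the set of $\theta\in Q$ for which there are $x_0\le y<z<x$ with
\begin{equation}\label{crit}
J_\theta(x)\le\lambda^2,\qquad s_\theta(z)-s_\theta(y)=s_\theta(x)-s_\theta(z),\qquad V(z)-V(y)\ge4\epsilon\lambda .
\end{equation}
The next lemma describes the effect of such a triple at other parameters.

\begin{lem}\label{lemCrit}
If Eq. (\ref{crit}) holds, there is $\alpha\in(y,z)$ such that
\begin{align}
J_{\theta-t}(\alpha)&\ge4\epsilon^4\lambda^2e^{2\epsilon\lambda t},&&t\ge0,\label{blow}\\
J_{\theta'}(x)-J_{\theta'}(\alpha)&\ge\frac{\epsilon^2\lambda^2}{1+\lambda|\theta'-\theta|},&&\theta'\in\R.\label{infl}
\end{align}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemCrit}}. Put $S=s_\theta(z)-s_\theta(y)$. Let $y_1$ and $\alpha$ be the first points after $y$ at which $V-V(y)$ equals $\epsilon\lambda$ and $3\epsilon\lambda$. Let $y_2$ be the last point before $\alpha$ at which it equals $2\epsilon\lambda$. The Cauchy--Schwarz inequality gives $\int_y^{y_1}V'^2/s_\theta'\ge\epsilon^2\lambda^2/S$. Lemma \ref{lemH} for $(y_2,\alpha,x)$ and the inequality $\log(1+a)\le a$ give $s_\theta(\alpha)-s_\theta(y_2)\ge2\epsilon^2S$. Now
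\begin{equation*}
J_{\theta-t}(\alpha)=2\iint_{x_0<w<w'<\alpha}V'(w)^2\frac{s_\theta'(w')}{s_\theta'(w)}e^{2t(V(w')-V(w))}\dd w\,\dd w' .
\end{equation*}
On $[y,y_1]\times[y_2,\alpha]$ we have $V(w')-V(w)\ge\epsilon\lambda$. Restricting the integral to this rectangle proves Eq. (\ref{blow}).

Next choose $x'$ with $s_\theta(x')=s_\theta(z)+S/2$. By Lemma \ref{lemH}, the oscillation of $V$ on $[y,x']$ is at most $\lambda\sqrt{\log2}\le\lambda$. Therefore
\begin{equation*}
\frac{s_{\theta'}(x')-s_{\theta'}(\alpha)}{s_{\theta'}(x')-s_{\theta'}(z)}\le3e^{2\lambda|\theta'-\theta|}.
\end{equation*}
Since $V(z)-V(\alpha)\ge\epsilon\lambda$, Lemma \ref{lemH} for $(\alpha,z,x')$ at the parameter $\theta'$ gives Eq. (\ref{infl}).
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmNull}}. If $\theta$ is not regular, then for some rational $\epsilon>0$ we have $\omega_\theta(\lambda^2)>4\epsilon\lambda$ for infinitely many dyadic $\lambda$. We may reflect space about $x_0$, replace $(V,\theta)$ by $(-V,-\theta)$, and move $x$ toward $z$. It thus suffices to show that $\limsup_\lambda E_\lambda$ is null for each $\epsilon$ and $Q$. Constants may now depend on $\epsilon$.

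Choose $c_0\ge1$ with $4\epsilon^4e^{2\epsilon c_0}>1$. Let $P_\lambda$ be a maximal subset of $E_\lambda$ whose points are at least $c_0/\lambda$ apart. The outer measure of $E_\lambda$ is at most $2c_0\,\#P_\lambda/\lambda$. By the Borel--Cantelli lemma, it is enough to prove
\begin{equation}\label{sum}
\sum_\lambda\#P_\lambda/\lambda<\infty .
\end{equation}
Attach to each point of $P_\lambda$ an interval $[\alpha,x]$ from Lemma \ref{lemCrit}. If $\theta_1<\theta_2$ belong to $P_\lambda$, Eq. (\ref{blow}) gives $J_{\theta_1}(\alpha_2)>\lambda^2\ge J_{\theta_1}(x_1)$, so $x_1<\alpha_2$. These intervals are therefore disjoint and ordered like the parameters.

\emph{Step 1: one scale.} Let $\theta_1<\dots<\theta_N$ be the points of $P_\lambda$ in an interval of length $\ell$. By Eq. (\ref{infl}),
\begin{equation*}
\lambda^2\ge J_{\theta_j}(x_j)\ge\sum_{i<j}\frac{\epsilon^2\lambda}{2(\theta_j-\theta_i)} .
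\end{equation*}
For $1\le r\le N/2$ we have $\sum_{j>r}(\theta_j-\theta_{j-r})\le r\ell$, and hence $\sum_{j>r}(\theta_j-\theta_{j-r})^{-1}\ge N^2/(4r\ell)$. Summing the display over $j$ gives $N\log(N/2)\le8\lambda\ell/\epsilon^2$. Consequently,
\begin{equation}\label{one}
\frac N\lambda\le\frac2{\sqrt\lambda}+\frac{C\ell}{\log\lambda}.
\end{equation}
This is not summable over dyadic $\lambda$, so we must also compare different scales.

\emph{Step 2: two scales.} Let $n\le\lambda'\le\lambda\le n^2$, and let $\theta'\in P_{\lambda'}$ have the interval $[\alpha',x']$. Put $\eta=C(\log n)/n$, with $C$ so large that $4\epsilon^4e^{2\epsilon n\eta}>n^2$ for all $n\ge2$. Suppose that $\theta\in P_\lambda$ and $\theta\le\theta'-\eta$. Then Eq. (\ref{blow}) gives $J_\theta(\alpha')>n^4\ge J_\theta(x)$, so the interval of $\theta$ lies before $\alpha'$. If there are $N'$ such points, Eq. (\ref{infl}) gives
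\begin{equation*}
\lambda'^2\ge J_{\theta'}(\alpha')\ge N'\epsilon^2\lambda/2 .
\end{equation*}
At most $\eta\lambda+1$ further points of $P_\lambda$ lie in $(\theta'-\eta,\theta']$. Hence
\begin{equation}\label{two}
\frac{\#\{\theta\in P_\lambda:\theta\le\theta'\}}{\lambda}\le C\Big(\frac{\lambda'^2}{\lambda^2}+\frac{\log n}{n}\Big).
\end{equation}

\emph{Step 3: summation.} Fix $j\ge1$, put $n=2^{2^j}$, and consider $\lambda=2^k$ with $2^j\le k<2^{j+1}$. Let $t_k$ be the largest point of $\bigcup_{2^j\le k'\le k}P_{2^{k'}}$. When this union is empty, which includes all $k<2^j$, let $t_k$ be the left end of $Q$. The sequence $t_k$ is nondecreasing.

By Eq. (\ref{two}), the points of $P_{2^k}$ not exceeding $t_{k-j}$ contribute at most $C4^{-j}$ to $2^{-k}\#P_{2^k}$. The other points lie in $(t_{k-j},t_k]$, where Eq. (\ref{one}) applies. Since $\sum_k(t_k-t_{k-j})\le j$,
\begin{equation*}
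\sum_{2^j\le k<2^{j+1}}\frac{\#P_{2^k}}{2^k}\le C\sum_{2^j\le k<2^{j+1}}\Big(4^{-j}+2^{-k/2}+\frac{t_k-t_{k-j}}{2^j}\Big)\le Cj2^{-j}.
\end{equation*}
Summing over $j$ proves Eq. (\ref{sum}).
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmMain} and Corollary \ref{cor}}. The theorem follows from Theorems \ref{thmReg} and \ref{thmNull}. For part a of the corollary, approximate the density of $U$ in $L^1$ by bounded functions with compact support. Eq. (\ref{cesaro}) then gives $\E\Delta(TU)\to0$.

For part b, choose $T'\le T$ in $\mathcal T_\theta$ with $T'/T\to1$. Stop the martingale $M-M_{T'}$ when its quadratic variation reaches $\eta I_{T'}$. Chebyshev's inequality gives
\begin{equation*}
\PP\big(|M_T-M_{T'}|>\epsilon\sqrt{I_{T'}}\big)\le\eta/\epsilon^2+\PP(I_T-I_{T'}>\eta I_{T'}).
\end{equation*}
Thus $Z_T-Z_{T'}\to0$ in probability.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmSharp}}. We use the following form of the Green function. Consider a diffusion with unit variance and drift $\mu$, reflected at $0$, started at $y$ and stopped at $x>y$. Its mean occupation density at $z\in[0,x]$ is
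\begin{equation}\label{occ}
2\int_{y\vee z}^x\exp\Big(-2\int_z^w\mu(r)\dd r\Big)\dd w .
\end{equation}
The mean of its regulator is half of this expression at $z=0$.

\noindent a. We define a step function $c:[0,\infty)\to[1,2]$ in stages. Stage $j$ begins at $y_j$, with $y_1=0$. Choose an integer $N_j\ge\max(10,y_je^{2y_j})$ and put $\lambda_j=N_j\log^2N_j$. The stage consists of $N_j$ consecutive intervals of length $2\lambda_j$, and $c=1+i/N_j$ on the $i$th of them.

Put $\bar c(y)=\int_0^yc$. Let $V$ be the inverse of $y\mapsto\int_0^ye^{2\bar c}$, and let $f=V'=e^{-2\bar c(V)}$. Then $f(0)=1$ and $(1/f)'=2c(V)\in[2,4]$, which gives the stated properties of $f$. Let $\eta_r$ be the value of $V(X)$ at the time $t(r)$ when $I=r$. By It\^o's formula, there is a Brownian motion $B$ such that $M_t=B_{I_t}$, the process $\eta$ is reflected at $0$, and
\begin{equation*}
\dd\eta_r=\{\theta-c(\eta_r)\}\dd r+\dd B_r+\dd L_{t(r)},\qquad t(r)=\int_0^re^{4\bar c(\eta_{r'})}\dd r' .
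\end{equation*}

Let $E$ be the set of $\theta\in(1,2)$ with $\mathrm{dist}(N_j\theta,\mathbb Z)<\log^{-3}N_j$ for infinitely many $j$. It is a dense $G_\delta$ set. It contains a Cantor set in which each interval of level $j-1$ contains at least $m_j\asymp N_j/(N_{j-1}\log^3N_{j-1})$ intervals of level $j$, separated by gaps of at least $\epsilon_j=1/(2N_j)$. By \cite[Example 4.6]{Falconer2003}, such a set has dimension at least
\begin{equation*}
\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\epsilon_j)} .
\end{equation*}
This equals one, because $N_j\ge e^{N_{j-1}}$.

Fix $\theta\in E$, and let $j\to\infty$ through the indices in the definition of $E$. Write $N=N_j$ and $\lambda=\lambda_j$. One interval $[y^*,y^*+2\lambda]$ of stage $j$ satisfies $|\theta-c|\le1/(\lambda\log N)$. Before it,
\begin{equation*}
\theta-c(w)\ge\frac1{2N}\max\Big(1,\frac{y^*-w}{2\lambda}\Big),\qquad y_j<w<y^* .
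\end{equation*}
Let $\zeta_a$ be the first time at which $\eta=y^*+a\lambda$. By Eq. (\ref{occ}), the mean occupation density before $\zeta_2$ is at most
\begin{equation*}
C\min\Big(N,\frac{\lambda N}{y^*-z}\Big)+C\lambda e^{-(y^*-z)/N}\qquad\text{for }y_j\le z<y^*,
\end{equation*}
and at most $Ce^{2y_j}\lambda$ for $z<y_j$. The mean time spent below $y^*$ is therefore $O(\lambda N\log N)=o(\lambda^2)$.

By Tanaka's formula, up to $\zeta_2$ the process $(\eta-y^*)^+$ is the Skorokhod reflection of $\int1_{\{\eta>y^*\}}(\dd B+(\theta-c(\eta))\dd r)$. This integral equals $B+o_P(\lambda)$ uniformly on time intervals of order $\lambda^2$. Hence $\lambda^{-1}B_{\lambda^2\cdot}$ and any finite family of the $\lambda^{-2}\zeta_a$, $0<a<2$, converge jointly. The limits are a Brownian motion $\bar B$ and the times $\bar\zeta_a=\inf\{r:\bar B_r-\min_{[0,r]}\bar B=a\}$.

Put $T_j=\exp(4\bar c(y^*+\lambda))$ and fix $\epsilon\in(0,1)$. Then $t(\zeta_{1-\epsilon})\le\zeta_{1-\epsilon}e^{-4\epsilon\lambda}T_j=o_P(T_j)$. Before $\zeta_{1+\epsilon}$, the process $\eta$ spends a time of order $\lambda^2$ above $y^*+\lambda$. So $t(\zeta_{1+\epsilon})/T_j\to\infty$ in probability. With probability tending to one, $\zeta_{1-\epsilon}\le I_T\le\zeta_{1+\epsilon}$ for all $T\in[T_j,2T_j]$. Letting $\epsilon\to0$, we get $M_T/\lambda\Rightarrow\bar B_{\bar\zeta_1}$ for any choice of such $T$. The variable $1-\bar B_{\bar\zeta_1}$ is the regulator of a reflected Brownian motion when it first reaches $1$, so it is exponential with mean one. Thus $\PP_\theta(M_T>0)\to1-e^{-1}$.

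\noindent b. Let $q_1=2$ and $q_{j+1}=q_j^5$. In stage $j$, write $q=q_j$. Put $f=1/q$ on an interval $[a,a']$ of length $q^3$, and $f=1$ on the interval $[a'+1,a'']$ of length $q^4$. The first stage starts at $0$, each later stage starts at the previous $a''+1$, and $f$ is linear on the unit gaps. Then $a=O(q^{4/5})$, and $1/q\le f\le1$ on $[0,a'']$.

Fix $\theta>0$, put $T=q^4/\theta$, and let $\tau$ be the hitting time of $a'$. Eq. (\ref{occ}) gives three bounds, valid until $X$ reaches $a''$. The regulator is $O_P(q)$. The time spent in $[0,a]$ is $O_P(q^{9/5})$. The time spent below $a'+1$ after $\tau$ is $O_P(q^2)$. It also gives $\tau=O_P(q^4)$. Therefore, uniformly in $t\le\tau$,
\begin{equation*}
X_t=\theta t/q+W_t+o_P(q^2),\qquad M_t=W_t/q+o_P(q).
\end{equation*}
Taking $t=\tau$ shows first that $\tau=T+O_P(q^3)$, and then that
\begin{equation*}
T-\tau=qW_T/\theta+o_P(q^3).
\end{equation*}
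Thus $(T-\tau)/q^3$ has a centered nondegenerate normal limit, and $\PP_\theta(\tau\ge T,M_T>0)\to0$. On $\{\tau<T\}$, the process reaches $a''$ before $T$ with vanishing probability, and $M_T=W_T-W_\tau+O_P(q)$. Given $\mathcal F_\tau$, the increment $W_T-W_\tau$ is centered normal with variance $T-\tau$, which has exact order $q^3$. Hence $\PP_\theta(M_T>0)\to\frac12\cdot\frac12$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmVec}}. Eq. (\ref{cesaro}) has already been proved. Suppose that $\theta$ is not regular. Then, for some $i$, the coordinate $\theta_i$ is not regular in the scalar model with coefficients $b+\sum_{j\ne i}\theta_jf_j$ and $f_i$. Indeed, that model has the same scale function, and its function $J_\theta$ is no larger.

For each $i$, the set of such $\theta$ is Borel, because the sets $\{\theta:\omega_\theta(n)>a\}$ are projections of $\sigma$-compact sets. It is null by Theorem \ref{thmNull} and Fubini's theorem. Finally, if the condition number is bounded in probability, every weak limit of $I_T/K_T$ is invertible. The continuous mapping theorem then applies to $I_T^{1/2}(\hat\theta_T-\theta)=(I_T/K_T)^{-1/2}M_T/\sqrt{K_T}$.
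\hfill$\square$

\section{Examples}\label{sec5}

Condition (\ref{reg}) is often easy to check. The first two examples are the one-barrier models simulated in \cite{Han2022}. In them, $b=0$, $\sigma$ is constant, and we take $l=x_0=0$. The speed density is proportional to $e^{2\theta V}$; the exponent is printed with the opposite sign in \cite{Han2022}. In neither example is it integrable.
\begin{enumerate}[a.]
\item Let $f(x)=\sin(2\pi x)$. Then $V$ is bounded, so $X$ is null recurrent and every $\theta$ is regular. The unfolded process modulo one is ergodic, so $I_T/T$ has a positive limit. By Corollary \ref{cor}b, $Z_T\Rightarrow\mathcal N$ along all horizons.

\item Let $f(x)=\sqrt x$ and $\theta>0$, so that $X$ is transient. Convexity of $V$ gives
\begin{equation*}
s_\theta(\infty)-s_\theta(z)\le e^{-2\theta(V(z)-V(y))}\big(s_\theta(\infty)-s_\theta(y)\big),\qquad0\le y<z .
\end{equation*}
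Hence $\omega_\theta(n)\le(\log2)/(2\theta)$. It\^o's formula for $\sqrt X$ gives $X_T/T^2\to\theta^2/4$, so $I_T/T^3\to\theta^2/(12\sigma^2)$. Corollary \ref{cor}b applies again. The rate is $T^{3/2}$, not $\sqrt T$.

\item Let $X$ be any recurrent diffusion for which $f^2/\sigma^2$ has a finite positive integral under the invariant measure. In natural scale, $v'\in L^2(\R)$, so $v(y)=o(\sqrt{|y|})$. On each half-line where $v$ does not vanish identically, $J$ grows linearly. Hence $\theta$ is regular. This includes the model $f(x)=x/(1+x^2)$, $|\theta|<\sigma^2/2$, of \cite{Hopfner2003}, and it requires no regular variation.
\end{enumerate}

\section{Conclusion}\label{sec6}

For a scalar diffusion whose drift is linear in one unknown parameter, the normal approximation to the studentized MLE needs no assumption on recurrence, with or without barriers. It holds at almost every parameter along a set of horizons of density one, and along all horizons after an arbitrarily small randomization. Both exceptional sets occur for bounded Lipschitz drifts.

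For several parameters, we obtained the normal limit only when the information matrix is well conditioned. Whether this restriction can be removed is open. Another question is which discrete sampling schemes preserve Theorem \ref{thmMain}.

\end{document}
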